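\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Gb}{\overline{G}}

\begin{document}
\title[One force on a thin dense set]{Controllability of stochastic heat equations with dynamic boundary conditions and bounded coefficients by one force on a thin dense set}
\author{Claude}
\date{Autonomous unpublished manuscript}

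\begin{abstract}
We consider forward stochastic heat equations with dynamic boundary conditions and a single control in the bulk drift. The coefficients are bounded and adapted. They are arbitrary on a compact set $K$, which may be the whole closed domain. Outside $K$ they are space independent, and equal in the bulk and on the surface. We prove null controllability from a product $E\times G_0$ of sets of positive measure provided that $\int_0^1r|\log\gamma(r)|\,dr<\infty$, where $\gamma(r)$ is the least measure of $G_0$ in a ball of radius $r$ centered in a fixed neighborhood of $K$. Such sets $G_0$ can have arbitrarily small measure, and the result extends to globally Lipschitz nonlinearities on $K$ that vanish at zero. Conversely, if $r^2|\log\gamma(r)|/\log^2r$ is unbounded as $r\to0$, null controllability fails for some bounded adapted noise coefficient. Thus the critical exponent in the scale $\gamma(r)=\exp(-r^{-\alpha})$ is $\alpha=2$. The endpoint itself is left open.
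\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $T>0$ and a bounded connected open set $G\subset\mathbb R^N$, $N\ge2$, with $C^\infty$ boundary $\Gamma$. Let $G_0\subset G$ and $E\subset(0,T)$ be measurable sets whose Lebesgue measures $|G_0|$ and $\m(E)$ are positive. The indicator of a set $A$ is written $\chi_A$.

We work on a complete probability space $(\Omega,\F,\mathbb P)$ carrying a real Brownian motion $W$, with its augmented natural filtration $\{\F_t\}_{t\ge0}$. A subscript $\F$ marks spaces of progressively measurable processes, which we simply call adapted. We equip $\Gb=G\cup\Gamma$ with the sum $\mu=dx+d\sigma$ of the volume and surface measures, and put $\LL^p=L^p(\Gb,\mu)$, with norm $|\cdot|_p$. A pair $(y,y_\Gamma)$ is thereby regarded as one function $Y$ on $\Gb$. Functions given only in $G$ are extended by zero to $\Gamma$.

The subject of this paper is the system
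\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=[a_1y+\chi_E\chi_{G_0}u]\,dt+b_1y\,dW(t)&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=a_2y_\Gamma\,dt+b_2y_\Gamma\,dW(t)&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma&\text{on }(0,T)\times\Gamma,\\
(y,y_\Gamma)|_{t=0}=Y_0\in\LL^2.
\end{cases}
\end{equation}
Here $\Delta_\Gamma$ is the Laplace--Beltrami operator, $\nu$ is the outer unit normal, and
\[
\ba=(a_1,a_2),\ \ \bb=(b_1,b_2)\in L^\infty_\F(0,T;\LL^\infty),\qquad u\in\mathcal U:=L^\infty_\F(0,T;L^2(\Omega;L^2(G))).
\]
The system is \emph{null controllable} at time $T$ if each $Y_0$ admits $u\in\mathcal U$ with $Y(T)=0$ a.s. It is \emph{approximately controllable} at time $T$ if, for each $Y_0$, the states $Y(T)$ with $u\in\mathcal U$ are dense in $L^2_{\F_T}(\Omega;\LL^2)$.

Boulite, Elgrou, Maniar and Oukdach \cite[Theorem 1.1]{BEMO} proved null controllability when $G_0$ is open, $a_1=a_2=a(t,\omega)$ and $b_1=b_2=b(t,\omega)$. They asked what happens for general coefficients. We record the place where their hypothesis is violated as follows.
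\begin{enumerate}[(A)]
\item There are a compact set $K\subset\Gb$ and scalar processes $a,b\in L^\infty_\F(0,T)$ such that $\ba=a$ and $\bb=b$ on $\Gb\setminus K$. All of $|\ba|,|\bb|,|a|,|b|$ are bounded by a constant $M$.
\end{enumerate}
The choice $K=\emptyset$ is the setting of \cite{BEMO}, whereas $K=\Gb$ allows all bounded adapted coefficients. For $R,r>0$ and $A\subset\Gb$, set
\[
K_R=\{x\in\Gb:\operatorname{dist}(x,K)\le R\},\qquad
\gamma_A(r)=\min\Big\{1,\ \inf_{x\in A}|G_0\cap B(x,r)|\Big\}.
\]
In particular $\gamma_\emptyset=1$. We agree that $|\log0|=\infty$. Our main result is the following.

\begin{thm}\label{main}
Assume \textnormal{(A)} and suppose that, for some $R>0$,
\begin{equation}\label{dini}
\int_0^1r\,|\log\gamma_{K_R}(r)|\,dr<\infty .
\end{equation}
Then \eqref{sys} is null controllable at time $T$, with a control satisfying
\begin{equation}\label{cost}
|u|_{\mathcal U}\le C|Y_0|_2,\qquad C=C(G,G_0,E,T,K,R,M).
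\end{equation}
The control is given by a linear sampled-data feedback which depends on the values of $\ba,\bb$ in $K$ only through the bound $M$.
\end{thm}

Condition \eqref{dini} is optimal up to logarithmic factors.

\begin{thm}\label{sharp}
Let $K\subset\Gb$ be compact and suppose that
\begin{equation}\label{thin}
\limsup_{r\to0}\frac{r^2\,|\log\gamma_K(r)|}{\log^2r}=\infty .
\end{equation}
For every $R>0$ there is an adapted coefficient $b_1$ on $(0,\infty)\times\Omega\times G$, vanishing outside $K_R$ and with $|b_1|\le1$, that has the following property. If $a_1=a_2=b_2=0$ and $Y_0=(1,1)$, then $\mathbb P(Y(T)\ne0)>0$ for all $T>0$, all $E$ and all $u\in L^2_\F(0,T;L^2(G))$.
\end{thm}

For approximate controllability no rate is needed.

\begin{thm}\label{approx}
Assume \textnormal{(A)}. Suppose that $\gamma_{K_R}(r)>0$ for some $R>0$ and all $r>0$, and that $\m(E\cap(s,T))>0$ for all $s<T$. Then \eqref{sys} is approximately controllable at time $T$.
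\end{thm}

Theorem \ref{main} has two further consequences. The first concerns the adjoint system
\begin{equation}\label{adj}
\begin{cases}
dz+\Delta z\,dt=-[a_1z+b_1Z]\,dt+Z\,dW(t)&\text{in }(0,T)\times G,\\
dz_\Gamma+\Delta_\Gamma z_\Gamma\,dt-\partial_\nu z\,dt=-[a_2z_\Gamma+b_2\widehat Z]\,dt+\widehat Z\,dW(t)&\text{on }(0,T)\times\Gamma,\\
z_\Gamma=z|_\Gamma,\qquad(z,z_\Gamma)|_{t=T}=\mathcal Z_T\in L^2_{\F_T}(\Omega;\LL^2).
\end{cases}
\end{equation}

\begin{cor}\label{obs}
Under the hypotheses of Theorem \ref{main}, every solution of \eqref{adj} satisfies
\[
|(z(0),z_\Gamma(0))|_2\le C\int_E\big(\E|z(t)|^2_{L^2(G_0)}\big)^{1/2}dt .
\]
\end{cor}

\begin{cor}\label{semi}
Let $K,a,b,M$ be as in \textnormal{(A)} and assume \eqref{dini}. Let $\mathbf f,\mathbf g:(0,T)\times\Omega\times\Gb\times\mathbb R\to\mathbb R$ be adapted, $M$-Lipschitz in the last variable $y$, and zero at $y=0$. Suppose that $\mathbf f=ay$ and $\mathbf g=by$ for $x\notin K$. Then null controllability and \eqref{cost} persist when $\ba Y$ and $\bb Y$ in \eqref{sys} are replaced by $\mathbf f(t,\omega,x,Y)$ and $\mathbf g(t,\omega,x,Y)$.
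\end{cor}

\begin{rmk}\label{rem}
\begin{enumerate}[1.]
\item For $K=\emptyset$, condition \eqref{dini} is void. We then recover \cite[Theorem 1.1]{BEMO}, now for measurable $G_0$. For $K=\Gamma$, the surface coefficients are arbitrary, and \eqref{dini} involves only a collar of $\Gamma$, as thin as one likes.
\item Given $\alpha>0$ and a large integer $k_1$, consider
\begin{equation}\label{example}
G_0=G\cap\bigcup_{k\ge k_1}\ \bigcup_{x\in2^{-k}\mathbb Z^N}B\big(x,\exp(-2^{\alpha k})\big).
\end{equation}
This set is open and dense in $G$, and $|G_0|\to0$ as $k_1\to\infty$. For small $r$ we have $cr^{-\alpha}\le|\log\gamma_{\Gb}(r)|\le Cr^{-\alpha}$. Indeed, $G\cap B(x,r)$ always contains one of the balls in \eqref{example} with $2^{-k}$ comparable to $r$. On the other hand, if the first coordinate of $x$ lies in $2^{-k_1}(\mathbb Z+\frac13)$, then $B(x,r)$ meets only balls with $2^{-k}\le6r$. Hence one force on \eqref{example} suffices for \emph{all} bounded adapted coefficients if $\alpha<2$, and does not if $\alpha>2$.
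\item The threshold is caused by the space dependence of the coefficients. By item 1, space-independent coefficients allow every set \eqref{example}, whatever $\alpha$ is.
\end{enumerate}
\end{rmk}

Let us place these statements among earlier ones. For general bounded coefficients, null controllability was obtained by Tang and Zhang \cite{TZ} with a second control acting on the noise throughout the domain. The same device is used in \cite{HLP} for semilinear equations. For dynamic boundary conditions, \cite{BBEM} uses two additional controls. The problem with a localized force and space-dependent noise goes back to S\^irbu and Tessitore \cite{ST}. L\"u \cite{Lu} solved it for space-independent coefficients and Dirichlet conditions, and \cite{BEMO} is the counterpart for dynamic conditions.

More recently, L\"u and Wang \cite{LW} treated noise coefficients that are analytic in space on the torus, and indicated extensions to some special domains. Liu and Wu \cite{LiW} allowed measurable space-time control sets on the torus. Also on the torus, Hern\'andez-Santamar\'ia and Peralta \cite{HP} covered spatially dependent or nonlinear noises under quantitative restrictions on the coupling of Fourier modes. In the opposite direction, Huang and Liu \cite{HL} found a smooth deterministic noise coefficient, supported away from the control region, for which null controllability fails on an interval. They also gave Gevrey counterexamples on the torus. So one has to restrict either the coefficients or the control set. The positive results just quoted restrict the coefficients. We impose no regularity on them in $K$ and determine, up to logarithms, how thin the control set may be there. We know of no earlier result of this kind, even for static boundary conditions.

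Several ingredients are borrowed. The removal of low modes and the iteration in time follow Lebeau and Robbiano \cite{LR}, as adapted to stochastic equations in \cite{Lu}. Feedbacks built from averages over small cells were used for deterministic stabilization by Azouani and Titi \cite{AT}. Stabilization of stochastic equations under a smallness condition on the uncontrolled region appears in Barbu \cite{Ba}. Pointwise moment bounds by Picard iteration are classical \cite{Wa}. Our main point is to measure the state in a weighted norm of $L^1(\Gb;L^2(\Omega))$. In that norm, concentrating the control on a very small set does not increase the error created by the noise. For Theorem \ref{sharp} we exhibit adjoint states with small observation, as in \cite{HL}, but by a different construction: ours are supported in small balls and come from a stochastic Volterra equation.

Section \ref{sec2} collects estimates for the uncontrolled dynamics. Section \ref{sec3} constructs the feedback on a short time interval. The positive results are proved in Section \ref{sec4} and Theorem \ref{sharp} in Section \ref{sec5}. Section \ref{sec6} lists what remains open.

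\section{Well-posedness and preliminary results}\label{sec2}

Define $\A(y,y_\Gamma)=(\Delta y,\Delta_\Gamma y_\Gamma-\partial_\nu y)$ on the pairs in $H^2(G)\times H^2(\Gamma)$ with $y_\Gamma=y|_\Gamma$. By \cite{MMS}, $-\A$ is the nonnegative self-adjoint operator in $\LL^2$ associated with the form $\int_G|\nabla y|^2dx+\int_\Gamma|\nabla_\Gamma y_\Gamma|^2d\sigma$. Its resolvent is compact. Let $\Psi_j=(\psi_j,\psi_j|_\Gamma)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_j$, and let $\mathcal E_\lambda$ be the projection onto the span of those with $\lambda_j\le\lambda$.

By the Beurling--Deny criterion, $S(t)=e^{t\A}$ preserves positivity. Also $S(t)1=1$. Elliptic regularity, applied alternately on $\Gamma$ and in $G$, gives $D(\A^k)\subset H^{2k}(G)\times H^{2k}(\Gamma)$. Therefore $S(t)$ has a continuous, symmetric, nonnegative kernel for $t>0$, and
\begin{equation}\label{ultra}
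|S(t)|_{\mathcal L(\LL^1,\LL^2)}=|S(t)|_{\mathcal L(\LL^2,\LL^\infty)}\le Ct^{-N},\qquad0<t\le1 .
\end{equation}

For $V\in L^2(\Omega;\LL^2)$ we write
\[
[V](x)=\big(\E|V(x)|^2\big)^{1/2},\qquad\|V\|=\big|[V]\big|_2=\big(\E|V|_2^2\big)^{1/2}.
\]
System \eqref{sys} reads $dY=(\A Y+\ba Y+\chi_E\chi_{G_0}u)\,dt+\bb Y\,dW$. We use the standard theory of \cite[Chapters 3 and 4]{LZ}. For $u\in L^2_\F(0,T;L^2(G))$, this equation and its Lipschitz semilinear version have unique mild solutions in $L^2_\F(\Omega;C([0,T];\LL^2))$. If $u=0$ on $(s,t)$, then
\begin{equation}\label{energy}
\|Y(t)\|\le e^{(M+M^2)(t-s)}\|Y(s)\| .
\end{equation}
System \eqref{adj} has a unique solution, $\mathcal Z=(z,z_\Gamma)$ belongs to the same space as $Y$, and
\begin{equation}\label{dual}
\E\langle Y(t),\mathcal Z(t)\rangle-\E\langle Y(s),\mathcal Z(s)\rangle=\E\int_{E\cap(s,t)}\int_{G_0}uz\,dx\,dt'
\end{equation}
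for every solution $Y$ of the controlled equation on $[s,t]$.

We call $\rho:\Gb\to(0,\infty)$ an \emph{$\ell$-weight} if $\rho(x)\le e^{|x-x'|/\ell}\rho(x')$ for all $x,x'\in\Gb$.

\begin{lm}\label{heat}
There is $C=C(G)$ such that the following hold.
\begin{enumerate}[(i)]
\item If $0\le t\le\ell^2\le1$, $\rho$ is an $\ell$-weight and $p\in\{1,2\}$, then $S(t)\rho^p\le C\rho^p$, and $|\rho S(t)h|_p\le C|\rho h|_p$ for all $h\in\LL^2$.
\item If $0<t'\le t\le1$, $x,x'\in\Gb$ and $h\in\LL^\infty$, then
\[
|S(t)h(x)-S(t')h(x')|\le C\,\frac{|x-x'|+\sqrt{t-t'}}{\sqrt{t'}}\,|h|_\infty .
\]
\end{enumerate}
\end{lm}

\begin{proof}
(i) For $\xi\in\mathbb R^N$, the function $\varphi(x)=e^{\xi\cdot x}$ lies in $D(\A)$ and satisfies $\A\varphi\le(|\xi|^2+C|\xi|)\varphi$ on $\Gb$. By positivity, $S(t)\varphi\le e^{(|\xi|^2+C|\xi|)t}\varphi$. Since $e^{2|v|/\ell}\le\sum_{i,\pm}e^{\pm2\sqrt Nv_i/\ell}$ for $v\in\mathbb R^N$, we get
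\begin{equation}\label{moment}
\big(S(t)e^{2|\cdot-x|/\ell}\big)(x)\le C,\qquad0\le t\le\ell^2\le1 .
\end{equation}
This gives $S(t)\rho^p\le C\rho^p$. By Jensen's inequality and symmetry,
\[
\int\rho^p|S(t)h|^pd\mu\le\int|h|^p\,S(t)\rho^p\,d\mu\le C|\rho h|_p^p .
\]

(ii) We first prove
\begin{equation}\label{grad}
\sup_G|\nabla S(t)h|\le Ct^{-1/2}|h|_\infty,\qquad0<t\le1 .
\end{equation}
Replacing $h$ by $S(\varepsilon)h$, we may assume that $w(t)=S(t)h$ is smooth on $[0,1]\times\Gb$. Normalize $|h|_\infty\le1$, so that $|w|\le1$. For $t_0\le1$ let $Q=\sup_{0<t\le t_0}\sqrt t\,\sup_G|\nabla w(t)|$, which is finite.

Fix $t\le t_0$ and $x\in G$, and set $\tilde w(s,\xi)=w(ts,x+\sqrt t\,\xi)$. This function solves the heat equation in $\tilde G=(G-x)/\sqrt t$, whose boundary $\tilde\Gamma$ is smooth uniformly in $t$ and $x$. The surface equation gives
\[
|\partial_s\tilde w-\Delta_{\tilde\Gamma}\tilde w|\le2\sqrt{t_0}\,Q\quad\text{on }(\tfrac14,1)\times\tilde\Gamma .
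\]
Take $p>N+2$ and use the local parabolic $W^{2,1}_p$ estimates \cite[Chapter IV]{LSU}. The interior estimate on $\tilde\Gamma$ bounds the $W^{2,1}_p$ norm of $\tilde w$ on $(\frac12,1)\times(\tilde\Gamma\cap B(0,2))$ by $C(1+\sqrt{t_0}Q)$. The estimate for the Dirichlet problem then gives a bound of the same form on $(\frac34,1)\times(\tilde G\cap B(0,1))$. By Sobolev embedding, $|\nabla\tilde w(1,0)|\le C(1+\sqrt{t_0}Q)$. Thus $Q\le C(1+\sqrt{t_0}Q)$, and a small $t_0$ gives \eqref{grad} for $t\le t_0$. The semigroup property extends it to $t\le1$.

Consequently $f=S(t')h$ is Lipschitz on $\Gb$ with constant $L\le C|h|_\infty/\sqrt{t'}$. By \eqref{moment} with $\ell^2=t-t'$, we have $|S(t-t')f-f|\le CL\sqrt{t-t'}$. This proves (ii).
\end{proof}

The next lemma compares the stochastic and the deterministic flows at each point of $\Gb$.

\begin{lm}\label{dom}
Let $|\ba|,|\bb|\le M$ and $0\le t-s\le1$. Let $X$ solve
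\[
dX=(\A X+\ba X+f)\,dt+(\bb X+g)\,dW,\qquad X(s)=V\in L^2_{\F_s}(\Omega;\LL^2),
\]
with $f,g\in L^2_\F(s,t;\LL^2)$. There is $C=C(G,M)$ such that the following hold.
\begin{enumerate}[(i)]
\item If $g=0$, then $[X(t)-X^0(t)]\le C\sqrt{t-s}\;\overline X(t)$ and $[X(t)]\le C\overline X(t)$, where
\begin{align*}
X^0(t)&=S(t-s)V+\int_s^tS(t-t')f(t')\,dt',\\
\overline X(t)&=S(t-s)[V]+\int_s^tS(t-t')[f(t')]\,dt'.
\end{align*}
\item If $V=0$, $t-s\le\ell^2\le1$ and $\rho$ is an $\ell$-weight, then
\[
\|\rho X(t)\|\le C\operatorname*{ess\,sup}_{s<t'<t}\big(\|\rho f(t')\|+\|\rho g(t')\|\big).
\]
\end{enumerate}
\end{lm}

\begin{proof}
(i) The solution is the sum of the Picard series $\sum_{n\ge0}X^n$, where
\[
X^{n+1}(t)=\int_s^tS(t-t')\ba X^n(t')\,dt'+\int_s^tS(t-t')\bb X^n(t')\,dW(t').
\]
As the kernel is nonnegative, Minkowski's inequality gives $[S(t)V]\le S(t)[V]$. In particular $[X^0]\le\overline X$. The Cauchy--Schwarz inequality and It\^o's isometry, at $\mu$-almost every point, yield
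\[
[X^{n+1}(t)]^2\le4M^2\int_s^t\big(S(t-t')[X^n(t')]\big)^2dt' .
\]
Since $S(t-t')\overline X(t')\le\overline X(t)$, induction gives $[X^n(t)]^2\le\frac{(4M^2(t-s))^n}{n!}\overline X(t)^2$. Summing the square roots over $n$ proves (i).

(ii) Apply Lemma \ref{heat}(i) with $p=2$ to the mild formulation, then use It\^o's isometry and Gronwall's inequality.
\end{proof}

Finally, we need the spectral inequality for a measurable control set. The passage from open to measurable sets is that of \cite[Theorem 5]{AEWZ}.

\begin{lm}\label{spec}
There is $C_1=C_1(G,G_0)>0$ such that $|h|_2^2\le e^{C_1\sqrt\lambda}\int_{G_0}h^2dx$ for all $\lambda\ge1$ and $h\in\mathcal E_\lambda\LL^2$.
\end{lm}

\begin{proof}
For a nonempty open set in place of $G_0$, this is the inequality of \cite{MOZ}, recalled in \cite[Lemma 2.2]{BEMO}. Choose a ball $B$ with $|G_0\cap B|>0$ whose concentric dilate $4B$ lies in $G$. If $h=\sum c_j\Psi_j$, then $\sum c_j\cosh(\sqrt{\lambda_j}s)\psi_j(x)$ is harmonic in $G\times\mathbb R$. Hence
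\[
|\partial^\alpha h|\le H\,C^{|\alpha|}|\alpha|!\ \text{ on }2B\ \text{ for all }\alpha\in\mathbb N^N,\qquad H=Ce^{\sqrt\lambda}|h|_2 .
\]
According to \cite[Theorem 4]{AEWZ}, such bounds imply $\sup_B|h|\le C\big(\int_{G_0\cap B}|h|\big)^\theta H^{1-\theta}$, with $C$ and $\theta\in(0,1)$ independent of $h$ and $H$. Combining this with the inequality for $B$, we obtain $|h|_2\le e^{C\sqrt\lambda}|h|_{L^2(G_0)}^\theta|h|_2^{1-\theta}$, which proves the lemma.
\end{proof}

\section{Feedback problem}\label{sec3}

Throughout this section (A) holds, and $\gamma:=\gamma_{K_R}$ is positive on $(0,\infty)$. Our goal is the following estimate.

\begin{prop}\label{block}
There are positive constants $c,C,\varepsilon,\delta_*$, depending only on $G,G_0,R,M$, with the following property. Let $0<\delta\le\delta_*$ and $[s,s+4\delta]\subset[0,T]$, with
\begin{equation}\label{dens}
\m\big((s,s+4\delta)\setminus E\big)\le\varepsilon\delta .
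\end{equation}
Then there is a linear sampled-data feedback on $(s,s+4\delta)$, independent of the values of $\ba,\bb$ in $K$, such that for every $Y(s)\in L^2_{\F_s}(\Omega;\LL^2)$,
\[
\|Y(s+4\delta)\|\le e^{-1/\delta}\|Y(s)\|,\qquad\sup_t\|u(t)\|\le e^{C/\delta}\gamma(c\delta)^{-1/2}\|Y(s)\| .
\]
\end{prop}

The feedback has two parts. The first is a Lebeau--Robbiano step for the deterministic equation.

\begin{lm}\label{LRstep}
There is $C_*=C_*(G,G_0)>0$ with the following property. For $0<\delta\le1$ and $F\subset(0,\delta)$ with $\m(F)\ge\delta/2$, there is a linear map $V\mapsto v$ on $\LL^2$, with $v$ vanishing outside $F\times G_0$, such that the solution of $w'=\A w+v$, $w(0)=V$, satisfies
\[
|v(t)|_2+|w(t)|_2\le e^{C_*/\delta}|V|_2\quad(t\ge0),\qquad|w(t)|_2\le e^{-3/\delta}|V|_2\quad(t\ge2\delta).
\]
\end{lm}

\begin{proof}
Take $\sqrt\lambda=(C_1+2)/\delta$. By Lemma \ref{spec}, $\mathcal J=\mathcal E_\lambda\chi_{G_0}$ is invertible on $\mathcal E_\lambda\LL^2$, and its inverse has norm at most $e^{C_1\sqrt\lambda}$. Set
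\[
v(t)=-\frac{\chi_F(t)}{\m(F)}\,\chi_{G_0}\mathcal J^{-1}S(t)\mathcal E_\lambda V .
\]
Duhamel's formula gives $|w(t)|_2\le2e^{C_1\sqrt\lambda}|V|_2$ and $\mathcal E_\lambda w(\delta)=0$. For $t\ge2\delta$ it follows that $|w(t)|_2\le2e^{C_1\sqrt\lambda-\lambda\delta}|V|_2\le e^{-3/\delta}|V|_2$.
\end{proof}

The second part cancels the mass of the state in small cells. Given $r>0$, split $K_R$ into finitely many disjoint Borel sets $D_i\subset B(x_i,r)$ with $x_i\in K_R$, and define
\[
\Pi V=\sum_i\frac{\chi_{G_0\cap B(x_i,r)}}{|G_0\cap B(x_i,r)|}\int_{D_i}V\,d\mu .
\]
The integral includes the mass carried by $D_i\cap\Gamma$, while $\Pi V$ vanishes outside $G_0$. If $r\le\ell/2$ and $\rho$ is an $\ell$-weight, then for random $V$,
\begin{equation}\label{Pi}
[\Pi V]\le\Pi[V],\qquad\big|\rho\,\Pi[V]\big|_1\le e\,\big|\rho[V]\big|_1,\qquad\|\Pi V\|\le\gamma(r)^{-1/2}\big|[V]\big|_1 .
\end{equation}
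Only the last of these bounds involves $\gamma$.

\begin{lm}\label{cancel}
There is $\kappa=\kappa(G)\in(0,\frac12]$ with the following property. Let $0<\ell\le1$, $r=\kappa\ell$ and $F\subset(0,r^2)$ with $\m(F)>0$. Put
\[
\mathcal RV=S(\ell^2)V-\frac1{\m(F)}\int_FS(\ell^2-t)\Pi V\,dt .
\]
Then for every $\ell$-weight $\rho\le1$ and every $V\in L^2(\Omega;\LL^2)$,
\[
\int_{\Gb}\rho\,[\mathcal RV]\,d\mu\le\frac14\int_{K_R}\rho\,[V]\,d\mu+\int_{\Gb\setminus K_R}[V]\,d\mu .
\]
\end{lm}

\begin{proof}
Let $\mathcal R(x',x)$ be the kernel of $\mathcal R$. By Minkowski's inequality, the left-hand side is at most $\int q\,[V]\,d\mu$, where
\[
q(x)=\int\rho(x')|\mathcal R(x',x)|\,d\mu(x')=\sup_{|h|\le\rho}|\mathcal R^*h(x)| .
\]
If $x\notin K_R$, then $\mathcal R^*h(x)=S(\ell^2)h(x)$, so $q(x)\le1$. If $x\in D_i$, then $\mathcal R^*h(x)$ is an average of the differences
\[
S(\ell^2)h(x)-S(\ell^2-t)h(x'),\qquad0<t<r^2,\quad|x'-x|\le2r .
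\]
Write $h=h_1+h_2$ with $h_1=h\chi_{B(x,L\ell)}$. Since $|h_1|\le e^L\rho(x)$, Lemma \ref{heat}(ii) bounds the contribution of $h_1$ by $C\kappa e^L\rho(x)$. Since $|h_2|\le e^{-L}\rho(x)e^{2|\cdot-x|/\ell}$, Lemma \ref{heat}(i) bounds that of $h_2$ by $Ce^{-L}\rho(x)$. Choosing first $L$ large and then $\kappa$ small gives $q(x)\le\rho(x)/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{block}]
We count time from $s$ and write $V$ for the starting state. Let $\delta\le\frac14$ and $\varepsilon\le\frac12$. The constants $C$ below do not depend on $\delta$ or $\varepsilon$.

\emph{Step 1: the control.} Apply Lemma \ref{LRstep} to $V(\omega)$ with $F=E\cap(0,\delta)$. This gives $v$ and $w$, both measurable with respect to the initial $\sigma$-field. Let $d\mathcal M=a\mathcal M\,dt+b\mathcal M\,dW$, $\mathcal M(0)=1$. The conditional second moment of $\mathcal M(t)$ given that $\sigma$-field is at most $C$ for $t\le1$. Therefore $\|\mathcal Mv\|\le C\|v\|$ and $\|\mathcal Mw\|\le C\|w\|$.

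We take $u=\mathcal Mv+u_1$, with $u_1$ vanishing outside $E\times G_0$. Then $X=Y-\mathcal Mw$ satisfies
\[
dX=(\A X+\ba X+u_1+f)\,dt+(\bb X+g)\,dW,\qquad X(0)=0,
\]
where $f=(\ba-a)\mathcal Mw$ and $g=(\bb-b)\mathcal Mw$ vanish outside $K$. Set
\[
\vartheta=\frac{\min\{1,R\}}{C_*+3},\qquad\ell=\vartheta\delta,\qquad r=\kappa\ell,\qquad t_j=j\ell^2,\qquad J=\lfloor4\delta/\ell^2\rfloor-1 .
\]
Call $j\in\{0,\dots,J-1\}$ \emph{good} if $F_j=E\cap(t_j,t_j+r^2)$ has measure at least $r^2/2$, and \emph{bad} otherwise. By \eqref{dens}, there are at most $2\varepsilon/(\kappa^2\vartheta^2\delta)$ bad indices. We define, successively in $j$,
\[
u_1(t)=-\sum_{j\text{ good}}\frac{\chi_{F_j}(t)}{\m(F_j)}\,\Pi X(t_j).
\]
The resulting control is adapted and linear in the sampled states $Y(t_j)$. The coefficients enter its formula only through $\mathcal M$.

\emph{Step 2: the weights.} Let $\psi=(R-\operatorname{dist}(\cdot,K))_+$, with $\psi=0$ if $K=\emptyset$, and
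\[
\rho_j=\exp\big(-\min\{\psi/\ell,\ J-j\}\big),\qquad0\le j\le J .
\]
These are $\ell$-weights. They satisfy $e^{-R/\ell}\le\rho_j\le1$, $\rho_{j+1}\le e\rho_j$ and $\rho_J=1$, and they equal $1$ outside $K_R$. We claim that
\begin{equation}\label{source}
\|\rho_{j+1}f(t)\|+\|\rho_{j+1}g(t)\|\le Ce^{-3/\delta}\|V\|,\qquad t_j<t<t_{j+1},\quad j<J .
\end{equation}
If $t_j\ge2\delta$, this follows from the decay of $w$. If $t_j<2\delta$, then $(J-j-1)\ell^2\ge2\delta-3\ell^2\ge\delta$. Hence both $J-j-1$ and $R/\ell$ are at least $(C_*+3)/\delta$. Thus $\rho_{j+1}\le e^{-(C_*+3)/\delta}$ on $K$, and \eqref{source} follows from $\|w\|\le e^{C_*/\delta}\|V\|$.

\emph{Step 3: one sampling interval.} Put $p_j=\big|\rho_j[X(t_j)]\big|_1$. On $[t_j,t_{j+1}]$ write $X=X'+X''$. Here $X'$ has initial value $X(t_j)$ and source $u_1$, while $X''$ has initial value $0$ and sources $f,g$. Since $\mu$ is finite, Lemma \ref{dom}(ii) and \eqref{source} give
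\[
\big|\rho_{j+1}[X''(t_{j+1})]\big|_1\le Ce^{-3/\delta}\|V\| .
\]
Apply Lemma \ref{dom}(i) to $X'$. By Lemma \ref{heat}(i) and the first two bounds in \eqref{Pi}, its majorant satisfies $|\rho_{j+1}\overline X(t_{j+1})|_1\le Cp_j$.

If $j$ is good, then $X^0(t_{j+1})=\mathcal RX(t_j)$, with $F=F_j-t_j$ in Lemma \ref{cancel}. That lemma and the properties of the weights give $\big|\rho_{j+1}[X^0(t_{j+1})]\big|_1\le p_j$. Altogether,
\[
p_{j+1}\le Ce^{-3/\delta}\|V\|+
\begin{cases}(1+C\ell)\,p_j&\text{if $j$ is good},\\ Cp_j&\text{if $j$ is bad}.\end{cases}
\]

\emph{Step 4: conclusion.} We have $(1+C\ell)^J\le e^{4C/\vartheta}$. Fix $\varepsilon$ so small that the product of the factors $C$ over the bad indices is at most $e^{1/\delta}$. As $p_0=0$ and $J\le C/\delta$,
\[
p_j\le C\delta^{-1}e^{-2/\delta}\|V\|,\qquad0\le j\le J .
\]
The last interval $(t_J,4\delta)$ has length at least $\ell^2$. On it, $u_1=0$ and $\|f\|+\|g\|\le Ce^{-3/\delta}\|V\|$. Splitting $X$ as before, and using Lemma \ref{dom} with the weight $1$ together with \eqref{ultra}, we obtain
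\[
\|Y(4\delta)\|\le\|X(4\delta)\|+C\|w(4\delta)\|\le C\ell^{-2N}p_J+Ce^{-3/\delta}\|V\| .
\]
This is at most $e^{-1/\delta}\|V\|$ for small $\delta$. Finally, the last bound in \eqref{Pi} gives
\[
\|u_1(t)\|\le2r^{-2}\gamma(r)^{-1/2}e^{R/\ell}\max_jp_j .
\]
Together with the bound on $v$, this proves the estimate of $u$ with $c=\kappa\vartheta$.
\end{proof}

\section{Controllability results}\label{sec4}

\begin{proof}[Proof of Theorem \ref{main}]
The function $\gamma=\gamma_{K_R}$ is nondecreasing, so \eqref{dini} forces it to be positive. With the constants of Proposition \ref{block}, put
\[
\delta_k=2^{-k},\qquad\Theta_k=\frac C{\delta_k}+\frac12|\log\gamma(c\delta_k)|,\qquad n_k=\lceil\delta_k\Theta_{k+1}\rceil .
\]
By monotonicity, $\delta_k^2|\log\gamma(c\delta_{k+1})|\le C'\int_{c\delta_{k+2}}^{c\delta_{k+1}}r|\log\gamma(r)|\,dr$. Hence \eqref{dini} yields
\[
\sum_kn_k\delta_k\le\sum_k(\delta_k+\delta_k^2\Theta_{k+1})<\infty .
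\]

By Lebesgue's density theorem, there are $\delta'\in(0,\delta_*]$ and a compact set $E'\subset E\cap(0,T-4\delta')$ of positive measure such that \eqref{dens} holds for all $s\in E'$ and $\delta\le\delta'$. Fix $k_0$ with
\begin{equation}\label{room}
\delta_{k_0}\le\delta',\qquad4\sum_{k\ge k_0}n_k\delta_k<\m(E').
\end{equation}
List the lengths $4\delta_k$, $k\ge k_0$, in decreasing order, repeating the $k$th one $n_k$ times. Call this sequence $(h_i)_{i\ge1}$, and define
\[
s_1=\min E',\qquad s_{i+1}=\min\big(E'\cap[s_i+h_i,T]\big).
\]
These numbers exist. Indeed, $E'\cap[0,s_i+h_i)$ is covered by the intervals $I_j=[s_j,s_j+h_j)$, $j\le i$, whose total length is less than $\m(E')$. The sequence $s_i$ increases to some $t_*\le T$.

We use the feedback of Proposition \ref{block} on each $I_i$, and set $u=0$ elsewhere. By \eqref{energy}, the waiting periods together multiply the norm of the state by at most $C_T=e^{(M+M^2)T}$. If $h_i=4\delta_k$ with $k>k_0$, then $I_i$ is preceded by $n_{k-1}$ intervals of length $4\delta_{k-1}$. Hence
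\[
\|Y(s_i)\|\le C_Te^{-n_{k-1}/\delta_{k-1}}|Y_0|_2\le C_Te^{-\Theta_k}|Y_0|_2 ,
\]
and $\|u(t)\|\le e^{\Theta_k}\|Y(s_i)\|\le C_T|Y_0|_2$ on $I_i$. On the intervals with $k=k_0$ we have $\|u(t)\|\le C_Te^{\Theta_{k_0}}|Y_0|_2$. This proves \eqref{cost}.

In particular $u\in\mathcal U$, so $Y$ is mean-square continuous on $[0,T]$. Since $\Theta_k\to\infty$, we get $Y(t_*)=0$, and therefore $Y(T)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{obs}]
The vector $\mathcal Z(0)$ is deterministic. Take it as $Y_0$, let $u$ be given by Theorem \ref{main}, and use \eqref{dual}. We find
\[
|\mathcal Z(0)|_2^2\le|u|_{\mathcal U}\int_E\|\chi_{G_0}z(t)\|\,dt\le C|\mathcal Z(0)|_2\int_E\|\chi_{G_0}z(t)\|\,dt .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{semi}]
Insert the feedback of Theorem \ref{main} in the semilinear equation. Its sampling times are deterministic and accumulate only at $t_*$. So the closed-loop equation can be solved successively on $[0,t_*)$. Define
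\[
\ba=\mathbf f(\cdot,Y)/Y,\qquad\bb=\mathbf g(\cdot,Y)/Y
\]
where $t<t_*$ and $Y\ne0$, and $\ba=a$, $\bb=b$ elsewhere. These coefficients satisfy (A), and $Y$ solves the corresponding linear system with the same feedback. The estimates in the proof of Theorem \ref{main} give \eqref{cost} and $\|Y(s_i)\|\to0$. Continuity gives $Y(t_*)=0$. The state then stays at zero because $\mathbf f$ and $\mathbf g$ vanish there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Let $\mathcal Z_T$ be orthogonal to all states reachable from $Y_0=0$. It suffices to show that $\mathcal Z_T=0$. Taking $u=z$ in \eqref{dual}, we see that $z=0$ on $E\times G_0$ a.s.

Let $s\in(0,T)$ be a density point of $E$, so that \eqref{dens} holds for all small $\delta$. Apply Proposition \ref{block} with $Y(s)=\mathcal Z(s)$. By \eqref{dual},
\[
\|\mathcal Z(s)\|^2=\E\langle Y(s+4\delta),\mathcal Z(s+4\delta)\rangle\le e^{-1/\delta}\|\mathcal Z(s)\|\sup_t\|\mathcal Z(t)\| .
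\]
Letting $\delta\to0$ gives $\mathcal Z(s)=0$. The density points of $E$ accumulate at $T$, so $\mathcal Z_T=0$ by continuity.
\end{proof}

\section{Lack of controllability}\label{sec5}

We start with a compactly supported approximate solution of the backward heat equation. Its error is dominated by its initial value. For $\Lambda\ge1$ and $x\in B_1=B(0,1)$, put
\[
h(x)=1-|x|^2,\qquad\eta=\Lambda/h,\qquad\varphi=e^{-\eta},
\]
and let $\varphi=0$ outside $B_1$.

\begin{lm}\label{profile}
There are $c,C>0$, depending only on $N$, with the following property. For each $\Lambda\ge1$ there are $\Phi,k\in C^\infty([0,\infty)\times\mathbb R^N)$, supported in $[0,1]\times\overline{B_1}$, such that
\[
0\le\Phi\le C,\quad\Phi(0,\cdot)\ge c\varphi,\quad(\partial_t+\Delta)\Phi=\varphi k,\quad|k(t)|_{H^N(\mathbb R^N)}\le Ce^{\Lambda^2t-c\Lambda}.
\]
\end{lm}

\begin{proof}
Fix $\xi\in B_1$ and write $h=h(\xi)$, $p=\nabla\eta(\xi)=2\Lambda\xi/h^2$ and $\tau=\tau(\xi)=c_0h^3/\Lambda$. If $|x-\xi|\le h/8$, then $h/2\le h(x)\le3h/2$ and $|\partial^\alpha\eta(x)|\le C_\alpha\Lambda h^{-1-|\alpha|}$. So we may fix $c_0=c_0(N)\le10^{-4}$ such that
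\begin{equation}\label{taylor}
|\eta(x)-\eta(\xi)-p\cdot(x-\xi)|\le\frac{|x-\xi|^2}{8\tau}\qquad\text{for }|x-\xi|\le h/8 .
\end{equation}
For $0\le t<\tau$, the Gaussian
\[
H_\xi(t,x)=\Big(1-\frac t\tau\Big)^{-N/2}\exp\Big(-\eta(\xi)+\tau|p|^2-\frac{|x-\xi+2\tau p|^2}{4(\tau-t)}\Big)
\]
solves $(\partial_t+\Delta)H_\xi=0$. At $t=0$, its logarithm is $-\eta(\xi)-p\cdot(x-\xi)-|x-\xi|^2/(4\tau)$. For $|x-\xi|\le h/8$ and $0\le t\le\tau/2$, \eqref{taylor} therefore gives
\begin{align}
H_\xi(0,x)/\varphi(x)&\ge\exp\Big(-\frac{3|x-\xi|^2}{8\tau}\Big),\label{low}\\
H_\xi(t,x)/\varphi(x)&\le2^{N/2}\exp\Big(-\frac{|x-\xi|^2}{8\tau}-\frac{t|x-\xi+2\tau p|^2}{4\tau^2}\Big).\label{up}
\end{align}

Choose smooth cutoffs $0\le\theta,\zeta\le1$ with $\theta=1$ on $[0,\frac14]$, $\theta=0$ on $[\frac12,\infty)$, $\zeta=1$ on $B(0,\frac1{16})$ and $\operatorname{supp}\zeta\subset B(0,\frac18)$. Set
\[
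\Phi_\xi=\theta(t/\tau)\,\zeta\big((x-\xi)/h\big)H_\xi,\qquad k_\xi=\varphi^{-1}(\partial_t+\Delta)\Phi_\xi ,
\]
both extended by zero. On the support of $k_\xi$, either $|x-\xi|\ge h/16$ or $t\ge\tau/4$. In the first case, the exponent in \eqref{up} is at most $-c\Lambda/h$. In the second case it is at most $-\tau|p|^2/8$, and
\[
\frac{\tau|p|^2}8+\Lambda^2t\ge\frac{c_0\Lambda}{4h}\big(|\xi|^2+h^4\big)\ge\frac{c\Lambda}h .
\]
So $H_\xi/\varphi\le Ce^{\Lambda^2t-c\Lambda/h}$ on the support of $k_\xi$. On the support of $\Phi_\xi$ we have $H_\xi\le C\varphi\le Ce^{-2\Lambda/(3h)}$. There, each derivative of $\log H_\xi$, of $\eta$ and of the cutoffs is bounded by a constant times a power of $\Lambda/h$. The same is true of $\tau^{-N/2}$. These powers are absorbed by decreasing $c$. Thus, for every multi-index $\alpha$,
\[
\tau^{-N/2}|\partial_{t,x}^\alpha\Phi_\xi|\le C_\alpha,\qquad\tau^{-N/2}|\partial^\alpha_{t,x}k_\xi|\le C_\alpha e^{\Lambda^2t-c\Lambda}.
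\]

Define $\Phi=\int_{B_1}\tau(\xi)^{-N/2}\Phi_\xi\,d\xi$ and $k=\int_{B_1}\tau(\xi)^{-N/2}k_\xi\,d\xi$. Only the lower bound remains to be checked. Let $x\in B_1$ and $|\xi-x|\le\sqrt{\tau(x)}$. Since $\sqrt{\tau(x)}\le h(x)/100$, the numbers $\tau(\xi)$ and $\tau(x)$ are comparable, and $|x-\xi|<h(\xi)/16$. By \eqref{low}, $\Phi_\xi(0,x)\ge c\varphi(x)$. Integrating over these $\xi$ gives $\Phi(0,x)\ge c\varphi(x)$.
\end{proof}

The martingale term of the adjoint equation can absorb the error $\varphi k$ exactly.

\begin{prop}\label{hidden}
There is $C_0=C_0(N)$ with the following property. For $x_0\in\mathbb R^N$ and $0<r\le\frac12$, there are adapted random fields $z,Z,b_*$ on $[0,\infty)\times\mathbb R^N$, vanishing outside $B(x_0,r)$, such that $|b_*|\le1$ and
\[
dz+\Delta z\,dt=-b_*Z\,dt+Z\,dW .
\]
On bounded time intervals, $z$ is an $H^2(\mathbb R^N)$-valued It\^o process with square integrable coefficients. Moreover, $z(0)$ is deterministic, and
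\[
\int z(0,x)\,dx\ge r^{C_0},\qquad\sup_x\E|z(t,x)|^2\le C_0\exp\big(C_0\,t\,r^{-2}\log^2r\big).
\]
\end{prop}

\begin{proof}
By Sobolev embedding and Lemma \ref{profile}, there is $A=A(N)$ such that
\begin{equation}\label{sob}
\varphi\,|f|\le A|f|_{H^N}\,\Phi(0,\cdot)\qquad\text{for all }f\in H^N(\mathbb R^N).
\end{equation}
Put $k_r(t)=r^{-2}k(t/r^2)\in H^N(\mathbb R^N)$ and $\lambda=3\Lambda^2/r^2$. Then
\[
q:=A^2\int_0^\infty e^{-\lambda t}|k_r(t)|^2_{H^N}\,dt\le Cr^{-2}e^{-2c\Lambda}.
\]
Take $\Lambda=C_2|\log r|$, with $C_2=C_2(N)$ so large that $\Lambda\ge1$ and $q\le\frac12$. Consider the equation
\begin{equation}\label{volterra}
\beta(t)=A|\Xi(t)|_{H^N},\qquad\Xi(t)=k_r(t)+\int_0^tk_r(t-s)\beta(s)\,dW(s),
\end{equation}
for a real adapted process $\beta$ with $|\beta|_*^2:=\int_0^\infty e^{-\lambda t}\E\beta(t)^2dt<\infty$. By It\^o's isometry and Fubini's theorem, the map $\beta\mapsto A|\Xi|_{H^N}$ preserves this space and is $\sqrt q$-Lipschitz. Hence \eqref{volterra} has a solution. It satisfies $|\beta|_*^2=q(1+|\beta|_*^2)$, so $|\beta|_*\le1$.

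Write $\hat x=(x-x_0)/r$ and $\Phi_r(t,x)=\Phi(t/r^2,\hat x)$. Define
\[
z(t)=\Phi_r(t)+\int_0^t\Phi_r(t-s)\beta(s)\,dW(s),\qquad Z(t)=\beta(t)\Phi_r(0).
\]
Since $\Phi_r$ is smooth and compactly supported, the stochastic Fubini theorem shows that $z$ is an It\^o process with the stated regularity, and that
\[
dz+\Delta z\,dt=F\,dt+Z\,dW,\qquad F(t,x)=\varphi(\hat x)\,\Xi(t)(\hat x).
\]
By \eqref{sob} and \eqref{volterra}, $|F|\le Z$. Set $b_*=-F/Z$ where $Z>0$, and $b_*=0$ elsewhere. Finally,
\[
\E|z(t,x)|^2\le C\Big(1+\int_0^t\E\beta^2ds\Big)\le2Ce^{\lambda t},\qquad\int z(0,x)\,dx\ge cr^Ne^{-2\Lambda}.
\]
These give the stated bounds for a large $C_0$.
\end{proof}

The coefficient $b_*$ depends on the ball. To obtain a single coefficient, we let the Brownian path select the ball near time zero.

\begin{proof}[Proof of Theorem \ref{sharp}]
For $x\in\Gb$ and small $r$, the set $G\cap B(x,r)$ contains a closed ball of radius $r/4$. So \eqref{thin} provides balls $B_n$, with $\overline{B_n}\subset G\cap K_R$ and decreasing radii $r_n\le2^{-n}$, such that
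\begin{equation}\label{holes}
|G_0\cap B_n|\le\exp\big(-n\,r_n^{-2}\log^2r_n\big),\qquad n\ge1 .
\end{equation}
Let $\epsilon_n=16^{-n}r_n^{2C_0}$. Choose an event $A_n'$ of probability $2^{-n-1}$, determined by $W(\epsilon_n)-W(\epsilon_{n+1})$, and put $A_n=A_n'\setminus\bigcup_{j>n}A_j'$. The events $A_n$ are disjoint and $A_n\in\F_{\epsilon_n}$. By independence, $\mathbb P(A_n)\ge2^{-n-2}$.

Let $(z_n,Z_n,b_{*,n})$ be given on $[\epsilon_n,\infty)$ by Proposition \ref{hidden}, for the ball $B_n$ and the Brownian motion restarted at $\epsilon_n$. Define
\[
b_1=\sum_{n\ge1}\chi_{A_n}\,\chi_{[\epsilon_n,\infty)}(t)\,b_{*,n}.
\]
This coefficient is adapted, bounded by $1$, and zero outside $K_R$.

Suppose that $Y_0=(1,1)$ and $Y(T)=0$ a.s. for some $T$, $E$ and $u\in L^2_\F(0,T;L^2(G))$. Below, $C_u$ may depend on $u$ and $T$, but not on $n$. Since $S(t)1=1$, the mild formula gives $\|Y(t)-1\|\le C_u\sqrt t$. Hence, for large $n$,
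\begin{equation}\label{start}
\E\Big(\chi_{A_n}\int_Gy(\epsilon_n)z_n(\epsilon_n)\,dx\Big)\ge2^{-n-2}r_n^{C_0}-C_u\sqrt{\epsilon_n}\ge\tfrac18r_n^{C_0+1}.
\end{equation}
The field $z_n$ vanishes near $\Gamma$, and $b_1=b_{*,n}$ on $A_n$ after time $\epsilon_n$. It\^o's formula on $[\epsilon_n,T]$ therefore shows that the left-hand side of \eqref{start} equals
\[
-\E\Big(\chi_{A_n}\int_{E\cap(\epsilon_n,T)}\int_{G_0\cap B_n}uz_n\,dx\,dt\Big).
\]
By the Cauchy--Schwarz inequality, Proposition \ref{hidden} and \eqref{holes}, we conclude that
\[
r_n^{2C_0+2}\le C_u\exp\big(-(n-C_0T)\,r_n^{-2}\log^2r_n\big).
\]
This is false for large $n$, which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec6}

One force in the drift suffices for the null controllability of \eqref{sys} whenever the control set satisfies \eqref{dini} near the region where the coefficients depend on the space variable. No regularity of the coefficients is required in that region, and the set of control times is any set of positive measure. Under \eqref{thin}, a bounded noise coefficient can destroy this property. The following questions are not settled here.
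\begin{itemize}
\item There is a logarithmic gap between \eqref{dini} and \eqref{thin}. It contains the sets \eqref{example} with $\alpha=2$.
\item The coefficient in Theorem \ref{sharp} is random and depends on time. We do not know whether the critical exponent is still $2$ for deterministic, time-independent coefficients.
\item Theorem \ref{sharp} uses noise in the bulk. If only the surface coefficients are allowed to vary, condition \eqref{dini} in a collar of $\Gamma$ is sufficient, but we do not claim that it is close to necessary.
\end{itemize}

\end{document}
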